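# APPROXIMATE POLYTREE LEARNING IN KL DIVERGENCE: A LOGARITHMIC FACTOR FOR BOUNDED IN-DEGREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A polytree is a Bayesian network whose graph has no cycle even when arc directions are ignored. Finding the polytree closest to a given distribution in Kullback–Leibler (KL) divergence is NP-hard. Approximating the score or the cross entropy does not bound the divergence by any multiple of its optimum. We give an algorithm that, for every discrete distribution on $n$ variables, finds a polytree of in-degree at most $k$ whose divergence is at most $\mathcal O(k\log n)$ times that of the best such polytree, plus an arbitrarily small $\varepsilon$. For fixed $k$, it uses polynomial time and polynomially many samples. It needs neither the skeleton nor faithfulness, and the local scores may be far from submodular: the approximation factor rests only on the submodularity of the joint entropy. The guarantee also holds when the input prescribes subset-closed lists of candidate parent sets. In that setting, we show that the factor $\log n$ is optimal up to a constant, already for $k=2$, unless P = NP.

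## 1 INTRODUCTION

Polytrees extend tree-structured models by letting a variable have several parents, and they still admit fast exact inference (Pearl, 1988). In score-based learning, each node receives a *local score* for its parent set, and one maximizes the sum. For the log-likelihood, the local score is the mutual information between a node and its parents. Maximizing the sum then minimizes the KL divergence from the target distribution to the model. This is easy with one parent per node (Chow & Liu, 1968) and NP-hard with two (Dasgupta, 1999).

Approximation algorithms have mainly addressed two other measures. With in-degree bound $k$, the total score can be approximated within a factor $k+1$ (Harviainen et al., 2026), and within a factor 2 if the local scores are submodular (Anonymous, 2027). The cross entropy, which is the divergence plus the entropy of the target, is approximated within $1+\frac12\log_2 n$ by the Chow–Liu tree (Dasgupta, 1999). Neither kind of guarantee promises an accurate model when one exists. For two fair bits and their xor, a polytree is exact, while the Chow–Liu tree has a divergence of one bit.

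Anonymous (2027) asked whether scores that come from data have enough structure to make polytree learning easier, and proposed submodular local scores as a model. This assumption is restrictive precisely when a polytree fits. The parents of a node in a polytree are independent, so mutual information is *super*modular on the subsets of a true parent set. If it is also submodular there, it is additive. We use a property that always holds instead: all local scores are differences of one submodular function, the joint entropy.

Our main result is that this property suffices to approximate the divergence itself. For every discrete distribution $p$ on $n$ variables, we find a polytree distribution $\hat p$ of in-degree at most $k$ with

$$\mathrm{KL}(p\,\|\,\hat p)\;\le\;\mathcal O(k\log n)\cdot\min_{p'}\mathrm{KL}(p\,\|\,p')+\varepsilon,$$

where $p'$ ranges over the polytree distributions of in-degree at most $k$. For fixed $k$, the time and the number of samples are polynomial (Theorem 4.1). The underlying algorithm works for any submodular function in place of the entropy, and for any subset-closed lists of candidate parent sets (Theorem 3.1). With such lists, a factor $o(\log n)$ is NP-hard to achieve already for $k=2$ (Theorem 3.4). We are not aware of an earlier polylogarithmic factor for the divergence of polytrees for any $k\ge2$.

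The algorithm charges a penalty for each arc, at $\mathcal O(\log n)$ penalty scales simultaneously. We show that a polytree of small divergence can be thinned out so that it competes with *every* acyclic network at *every* scale, even if the network is refunded the penalty for each undirected cycle in a cycle basis. A network that matches the polytree across the scales must therefore have few cycles made of valuable arcs. We find such a network by linear programming and delete arcs until it is a polytree.

**Related work.** Srebro (2001, Section 8) pointed out, for bounded treewidth, that approximating the divergence is much more demanding than approximating the score when the target is close to the model class. Finite-sample guarantees are known for trees (Bhattacharyya et al., 2021) and for polytrees with a given skeleton (Choo et al., 2024; Bhattacharyya et al., 2024). Narasimhan & Bilmes (2004) and Chechetka & Guestrin (2007) used the submodularity of entropy to learn junction trees under assumptions on the strength of the dependencies.

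Several of our tools are borrowed. Linear programs with one variable per parent set appear in Jaakkola et al. (2010). Our rounding step uses the iterative method and the counting argument of Jain (2001), Goemans (2006), and Singh & Lau (2007). Varying a penalty over partitions is the idea behind principal partitions (Narayanan, 1991) and info-clustering (Chan et al., 2016), and the nesting of parametric minimizers is due to Topkis (1978).

## 2 PRELIMINARIES

Statements marked with ★ are proved in the appendix. Let $N$ be a set of $n\ge2$ nodes. We identify a directed acyclic graph (DAG) $D$ on $N$ with its arc set and write $D_v$ for the parent set of $v$. Its *skeleton* is the underlying undirected graph. If the skeleton has $c$ components, we set $\mathsf{cyc}(D):=|D|-n+c$. This is the number of arcs outside any maximal forest of the skeleton. We call $D$ a *polytree* if $\mathsf{cyc}(D)=0$. We abbreviate $P\cup\{v\}$ by $P+v$.

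For each node $v$, the input lists a nonempty family $\mathcal F_v$ of *stored* parent sets $P\subseteq N\setminus\{v\}$. Each family is closed under subsets, and its members have size at most $k$, where $k\ge1$. A DAG $D$ is *admissible* if $D_v\in\mathcal F_v$ for all $v$. A plain in-degree bound is the case in which all sets of size at most $k$ are stored.

**SCORES WITH A SUBMODULAR POTENTIAL.** A *submodular potential* is a function $h\colon2^N\to\mathbb R$ with $h(\emptyset)=0$ and $h(S)+h(S')\ge h(S\cup S')+h(S\cap S')$ for all $S,S'$. Examples are the joint entropy of discrete variables and $\frac12\log\det\Sigma_S$ for a positive definite covariance matrix $\Sigma$. For pairwise disjoint, possibly empty sets $X_i$, define

$$g(S):=\sum_{v\in S}h(\{v\})-h(S),\qquad I(X_1;\dots;X_t):=g\Big(\bigcup_iX_i\Big)-\sum_ig(X_i).$$

The local scores are $s_v(P):=I(\{v\};P)=g(P+v)-g(P)$, and $s(D):=\sum_vs_v(D_v)$. The function $g$ is supermodular and vanishes on sets of size at most one. This gives three facts.

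- **(F1)** $I$ is nonnegative and does not decrease when an argument is split in two. Indeed, $g(S\cup S')\ge g(S)+g(S')$ for disjoint $S,S'$.
- **(F2)** $I$ does not decrease when a new node is added to an argument, because the increment of $g$ on the union is at least its increment on that argument. In particular, each $s_v$ is monotone.
- **(F3)** If $X$ is a union of components of the skeleton of a DAG $D$, then $\sum_{v\in X}s_v(D_v)\le g(X)$. To see this, order $X$ topologically and enlarge each $D_v$ to the set of all earlier nodes of $X$. The sum then telescopes.

**THE GAP.** We set $\mathsf{gap}(D):=g(N)-s(D)$, which is nonnegative by (F3). If $h$ is the entropy under a distribution $p$, then $\mathsf{gap}(D)$ is the minimum of $\mathrm{KL}(p\,\|\,p')$ over all $p'$ that factorize according to $D$. We consider the following problem.

> **Minimum-Gap Polytree Learning** ($\mathrm{PT}^{\mathrm{gap}}$)
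>
> **Instance:** A node set $N$, families $\mathcal F_v$, a rational $\eta>0$, and rational estimates $\hat s_v(P)$. For an unknown submodular potential, $|\hat s_v(P)-s_v(P)|\le\eta$ holds for all stored sets.
>
> **Task:** Compute an admissible polytree with minimum gap.

We denote the minimum by $\mathrm{OPT}$. The algorithm sees only the estimates. In particular, it knows neither $g(N)$ nor $\mathrm{OPT}$.

## 3 AN $\mathcal O(k\log n)$-APPROXIMATION FOR THE GAP

Let $m$ be the least positive integer with $2^m>n(m+1)$, and set

$$\rho:=2k(m+3)=(2+o(1))\,k\log_2n.$$

**Theorem 3.1.** *A deterministic algorithm computes, for every instance of $\mathrm{PT}^{\mathrm{gap}}$, an admissible polytree $D$ with*

$$\mathsf{gap}(D)\le\rho\cdot(\mathrm{OPT}+3n\eta).$$

*Its running time is polynomial in the encoding length of the instance.*

It does not suffice to compute a DAG of high score and break its cycles. Let $a,b$ be independent fair bits, and let both $c$ and $d$ equal the pair $(a,b)$. The DAG in which $c$ and $d$ have parents $a,b$ has gap 0, but every polytree contained in it loses at least one bit. The polytree with arcs $a\to c$, $b\to c$, $c\to d$ has gap 0 as well. It uses one strong arc where the DAG uses two weak ones. Our algorithm changes the scores so as to prefer such strong arcs.

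### 3.1 Description of Our Algorithm `MS-PT`

We use the following subroutine. Its output may contain undirected cycles.

**Lemma 3.2 (★).** *Given arbitrary rational scores $t_v(P)$ on the stored sets, one can compute in polynomial time an admissible DAG $G$ such that $\sum_vt_v(G_v)\ge\sum_vt_v(T_v)$ for every admissible polytree $T$.*

For penalties $0=\lambda_0<\lambda_1<\dots<\lambda_m$, define the *multi-scale score*

$$t_v(P):=\max_{P=Q^0\supseteq Q^1\supseteq\dots\supseteq Q^m}\ \sum_{j=0}^m\big(\hat s_v(Q^j)-\lambda_j|Q^j|\big).\tag{1}$$

Thus a node may give up parents as the penalty grows. The longer it keeps an arc, the higher is the priority of that arc when cycles are broken. The penalties are chosen from a guess $\Gamma$ of $\mathrm{OPT}+2n\eta$. To limit the guesses, let $S_{\max}:=n\eta+\sum_v\max_P\hat s_v(P)$, which bounds the score of every admissible DAG.

> **Algorithm 1** `MS-PT`
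>
> For $\Gamma=2n\eta,\,4n\eta,\,8n\eta,\dots$, up to the first value that is at least $S_{\max}$:
>
> 1. Set $\lambda_0:=0$ and $\lambda_j:=2^j\Gamma/n$ for $j=1,\dots,m$. Compute the scores (1).
> 2. Apply Lemma 3.2 to these scores to obtain a DAG $G$.
> 3. For each $v$, choose a chain $G_v=G^0_v\supseteq\dots\supseteq G_v^m$ attaining $t_v(G_v)$. This defines DAGs $G=G^0\supseteq\dots\supseteq G^m$.
> 4. Scan the arcs of $G^m$, then those of $G^{m-1}\setminus G^m$, and so on down to $G^0\setminus G^1$. Keep an arc unless it closes an undirected cycle with the arcs kept so far. Call the result $D^\Gamma$.
>
> Return the polytree $D^\Gamma$ with the largest estimated score.

### 3.2 Proof of Theorem 3.1

**Overall strategy.** We first bound the number of cycles of each $G^j$, and then the score lost in breaking them. The first step rests on the following lemma, which is the core of the proof.

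**Lemma 3.3 (★).** *Let the scores have a submodular potential, let $T$ be a polytree, and let $0=\lambda_0<\dots<\lambda_m$. There are polytrees $T=T^0\supseteq\dots\supseteq T^m$ such that, for every $j$ and every DAG $H$,*

$$s(T^j)-\lambda_j|T^j|\;\ge\;s(H)-\lambda_j|H|+\lambda_j\,\mathsf{cyc}(H)-\mathsf{gap}(T).$$

Let $T$ be an optimal admissible polytree and set $\Delta:=\mathrm{OPT}+2n\eta$. If $\Delta>S_{\max}$, then every polytree has gap at most $g(N)=\mathrm{OPT}+s(T)\le2\Delta$, and the guarantee holds. Otherwise, some guess satisfies $\Delta\le\Gamma<2\Delta$. Fix this guess and write $D:=D^\Gamma$.

**Step 1: There are few cycles at every scale.** The chains from Lemma 3.3 are feasible in (1). By Lemma 3.2 and the accuracy of the estimates,

$$\sum_{j=0}^m\big(s(G^j)-\lambda_j|G^j|\big)\;\ge\;\sum_{j=0}^m\big(s(T^j)-\lambda_j|T^j|\big)-2(m+1)n\eta.$$

On the right, the term for $j=0$ is $s(T)=s(G)+\mathsf{gap}(G)-\mathrm{OPT}$. For each $j\ge1$, apply Lemma 3.3 with $H=G^j$. The penalized scores of the $G^j$ cancel, and we obtain

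$$\mathsf{gap}(G)+\sum_{j=1}^m\lambda_j\,\mathsf{cyc}(G^j)\;\le\;(m+1)\Delta.\tag{2}$$

The choice of $m$ gives $\lambda_m>(m+1)\Delta$. Since $\mathsf{cyc}(G^m)$ is a nonnegative integer, it must be 0.

**Step 2: Arcs of low priority are cheap to delete.** Fix $v$ and $j\ge1$. Replacing each of $G^1_v,\dots,G_v^j$ by $G_v$ yields another feasible chain in (1). The chosen chain is optimal, so

$$\sum_{i=1}^j\big(\hat s_v(G_v)-\hat s_v(G^i_v)\big)\le k\sum_{i=1}^j\lambda_i.$$

Passing to the true scores changes the left side by at most $2m\eta$. All its terms are then nonnegative, by monotonicity. Keeping only the last term gives

$$s_v(G_v)-s_v(G_v^j)\le k\sum_{i=1}^j\lambda_i+2m\eta.\tag{3}$$

This also holds trivially for $j=0$.

**Step 3: Summing the losses.** By the scanning order, $D\cap G^j$ is a maximal forest in $G^j$. Hence $|G^j\setminus D|=\mathsf{cyc}(G^j)$, and in particular $G^m\subseteq D$.

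Let $j(v)$ be the least $j$ with $G_v^j\subseteq D_v$. By monotonicity, (3) with $j=j(v)$ bounds $s_v(G_v)-s_v(D_v)$. A node with $j(v)\ge i$ has lost an incoming arc of $G^{i-1}$, so there are at most $\min\{n,\mathsf{cyc}(G^{i-1})\}$ such nodes. Therefore

$$
\begin{aligned}
s(G)-s(D)&\le kn\lambda_1+k\sum_{i=2}^m\lambda_i\,\mathsf{cyc}(G^{i-1})+2mn\eta\\
&\le4k\Delta+2k\sum_{j=1}^{m}\lambda_j\,\mathsf{cyc}(G^j)+2mn\eta.
\end{aligned}
$$

Adding $\mathsf{gap}(G)$ and using (2), we get

$$\mathsf{gap}(D)\le4k\Delta+2k(m+1)\Delta+2mn\eta=\rho\Delta+2mn\eta.$$

Selecting the output by its estimated score loses at most another $2n\eta$. Since $2m+2\le\rho$, the output has gap at most $\rho(\mathrm{OPT}+3n\eta)$. It is admissible because the families $\mathcal F_v$ are closed under subsets.

### 3.3 Running-Time Analysis

The guesses double, so their number is polynomial in the encoding length. For each guess, the scores (1) and their chains follow from the recurrence

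$$t_v^{m+1}(P):=0,\qquad t_v^j(P):=\hat s_v(P)-\lambda_j|P|+\max_{Q\subseteq P}t_v^{j+1}(Q),$$

where $t_v=t_v^0$. All sets involved are stored, so this takes polynomial time. The same holds for the call to Lemma 3.2 and for the scan. This completes the proof of Theorem 3.1. □

### 3.4 Limits of the Approximation Guarantee

For fixed $k\ge2$, the factor in Theorem 3.1 is optimal up to a constant unless P = NP.

**Theorem 3.4 (★).** *There is a constant $c>0$ such that it is NP-hard to compute an admissible polytree of gap at most $c\log_2n\cdot(\mathrm{OPT}+1)$. This holds even if $k=2$, the potential is a joint entropy, and the scores are given exactly.*

The reduction prescribes the families $\mathcal F_v$ and uses large alphabets. It does not address the case in which all parent sets of size at most $k$ are stored.

## 4 LEARNING FROM SAMPLES

Theorem 3.1 lets us take the entropy of the *true* distribution as the potential and treat the empirical scores as estimates. This matters because the empirical distribution of a small sample is usually far from every polytree. Below, $\tilde{\mathcal O}$ hides polylogarithmic factors.

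**Theorem 4.1 (★).** *Let $p$ be any distribution on $\{1,\dots,r\}^n$, let $k\ge1$, and let $0<\varepsilon<1$. From*

$$M=\tilde{\mathcal O}\big(k^3n^2/\varepsilon^2+knr^{k+1}/\varepsilon\big)$$

*independent samples, one can compute in time polynomial in $M$ and $n^k$ a polytree distribution $\hat p$ of in-degree at most $k$ such that, with probability at least $9/10$,*

$$\mathrm{KL}(p\,\|\,\hat p)\le\rho\cdot\min_{p'}\mathrm{KL}(p\,\|\,p')+\varepsilon.$$

*The minimum is over all polytree distributions of in-degree at most $k$.*

Compared with the guarantees for the total score, ours is strongest when a polytree fits well. Theorem 3.1 gives $s(D)\ge s(T)-(\rho-1)\mathrm{OPT}-3\rho n\eta$ for an optimal $T$. Hence the score ratio is close to 1 whenever $\mathrm{OPT}+n\eta$ is small compared with $s(T)/\rho$. This includes xor-like dependencies, whose submodularity ratio is 0. When no polytree fits well, the factor $k+1$ for the score can be the stronger statement.

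## 5 CONCLUSION

Likelihood scores have enough structure to approximate the KL divergence of the best bounded in-degree polytree within a logarithmic factor. The structure lies in the potential that all nodes share, and no assumption on the individual local scores is needed. With prescribed candidate parent sets, the logarithm is unavoidable unless P = NP.

We leave open whether the linear dependence on $k$ is necessary. Our algorithm also solves linear programs by the ellipsoid method and has not been implemented. A combinatorial replacement for Lemma 3.2 would be a useful step toward experiments.

## A Additional Material for Section 3

### A.1 Proof of Lemma 3.2

We maintain a set $Z$ of *finished* nodes. Their parent sets are fixed, lie in $Z$, and form a DAG. The remaining nodes are partitioned into *groups*.

Each group $C$ has a list $\Pi_C$ of *plans*. A plan assigns a stored parent set to every node of $C$ and creates no directed cycle inside $C$. Its score $t(\pi)$ is the sum of the scores of these parent sets. Initially $Z=\emptyset$, the groups are the single nodes, and the plans are the stored parent sets.

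**The linear program.** For $\pi\in\Pi_C$ and a group $C'\ne C$, let $a(\pi,C')=1$ if $\pi$ uses a parent in $C'$, and let $a(\pi,C')=0$ otherwise. For a set $\mathcal S$ of groups, define the linear form

$$y_{\mathcal S}(x):=\sum_{C\in\mathcal S}\ \sum_{C'\in\mathcal S\setminus\{C\}}\ \sum_{\pi\in\Pi_C}a(\pi,C')\,x_\pi.$$

We maximize $\sum_\pi t(\pi)x_\pi$ subject to

$$x\ge0,\qquad\sum_{\pi\in\Pi_C}x_\pi=1\ \text{ for all }C,\qquad y_{\mathcal S}(x)\le|\mathcal S|-1\ \text{ for all }\mathcal S\ne\emptyset.\tag{4}$$

Initially, every admissible polytree gives a feasible solution.

For $x\ge0$, the function $\mathcal S\mapsto|\mathcal S|-y_{\mathcal S}(x)$ is submodular. We can thus separate (4) by minimizing it over the sets containing each given group. Submodular minimization takes polynomial time, and polynomial-time separation yields an optimal vertex in polynomial time (Grötschel et al., 1988).

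**Claim A.1.** *At every vertex $x$ of (4), some plan has $x_\pi=1$.*

*Proof of Claim.* Let $q$ be the number of groups, and restrict all forms to the positive coordinates of $x$. Call $\mathcal S$ *tight* if $y_{\mathcal S}(x)=|\mathcal S|-1$. Singletons are tight, and their forms are zero.

Let $\mathcal S$ and $\mathcal S'$ be intersecting tight sets. The form $y_{\mathcal S\cup\mathcal S'}+y_{\mathcal S\cap\mathcal S'}-y_{\mathcal S}-y_{\mathcal S'}$ has nonnegative coefficients, and its value at $x$ is at most 0 by (4). Hence the union and the intersection are tight, and

$$y_{\mathcal S'}=y_{\mathcal S\cup\mathcal S'}+y_{\mathcal S\cap\mathcal S'}-y_{\mathcal S}.\tag{5}$$

Start with the partition of the groups into singletons. As long as possible, choose an inclusion-minimal tight union $\mathcal S$ of at least two parts and merge it into one part. We maintain the following invariant: the form of every tight set is spanned by the forms of the chosen sets and those of the tight unions of current parts.

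To check it, let $\mathcal S'$ be a tight union of parts that stops being a union of parts when $\mathcal S$ is merged. By minimality, $\mathcal S\cap\mathcal S'$ is a single part, and so is a singleton or a previously chosen set. Moreover, $\mathcal S\cup\mathcal S'$ remains a tight union of parts. Thus (5) preserves the invariant.

The process ends after at most $q-1$ merges, and every tight union of parts is then a single part. So the forms of the tight sets have rank at most $q-1$. Together with the $q$ equations in (4), this shows that the vertex $x$ has at most $2q-1$ positive coordinates. Some group therefore has exactly one. ■

**Rounding.** Compute an optimal vertex $x$ and a plan $\pi\in\Pi_C$ with $x_\pi=1$.

*Case 1: $\pi$ uses no parent in another group.* Fix $\pi$ and add $C$ to $Z$. The finished nodes still form a DAG, since no previously finished node has a parent in $C$. The restriction of $x$ to the other groups is feasible.

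*Case 2: $a(\pi,C')=1$ for some group $C'$.* The constraint for $\{C,C'\}$ implies $a(\pi',C)=0$ for every $\pi'\in\Pi_{C'}$ with $x_{\pi'}>0$. Hence $\pi\cup\pi'$ creates no directed cycle inside $C\cup C'$. Replace the two groups by $C\cup C'$, with these plans $\pi\cup\pi'$, and give $\pi\cup\pi'$ the value $x_{\pi'}$.

The objective is unchanged, and so are the constraints for sets that avoid the new group. Now let $\mathcal S$ contain the new group, and let $\mathcal S^+$ be the corresponding set of old groups. Each new coefficient $a$ involving $C\cup C'$ is at most the sum of the two old ones. Also, the pair $C,C'$ contributed exactly 1 to $y_{\mathcal S^+}(x)$. The new value of $y_{\mathcal S}$ is therefore at most

$$y_{\mathcal S^+}(x)-1\le|\mathcal S^+|-2=|\mathcal S|-1,$$

and the new solution is feasible.

In both cases, the score of the finished nodes plus the optimum of (4) does not decrease. The number of groups drops by one, and the number of plans does not grow. After $n$ rounds all nodes are finished. The resulting DAG scores at least the initial optimum of (4), and hence at least as much as every admissible polytree. □

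### A.2 Proof of Lemma 3.3

For $Q\subseteq T_v$, define

$$c_v(Q):=I(Q+v;\,T_v\setminus Q)=g(T_v+v)-g(Q+v)-g(T_v\setminus Q).$$

Both $Q\mapsto g(Q+v)$ and $Q\mapsto g(T_v\setminus Q)$ are supermodular, so $c_v$ is submodular. It is nonnegative, and $c_v(T_v)=0$. Since $g(T_v)\ge g(Q)+g(T_v\setminus Q)$, it bounds the loss from keeping only the parents in $Q$:

$$s_v(T_v)-s_v(Q)\le c_v(Q).\tag{6}$$

**Step 1: The chains.** Let $T_v^j$ minimize $c_v(Q)+\lambda_j|Q|$ over $Q\subseteq T_v$, where we choose $T^0_v=T_v$. To see that these sets are nested, put $Q=T^j_v$, $Q'=T_v^{j+1}$, and $d=|Q'\setminus Q|$. Optimality gives

$$c_v(Q)\le c_v(Q\cup Q')+\lambda_jd,\qquad c_v(Q')\le c_v(Q\cap Q')-\lambda_{j+1}d.$$

Adding these and using submodularity yields $(\lambda_{j+1}-\lambda_j)d\le0$. Thus $Q'\subseteq Q$.

**Step 2: Thinning $T$ along a partition.**

**Claim A.2.** *For every partition $\mathcal X$ of $N$, there are sets $Q_v\subseteq T_v$ with*

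$$\sum_v|Q_v|\le n-|\mathcal X|\qquad\text{and}\qquad\sum_vc_v(Q_v)\le g(N)-\sum_{X\in\mathcal X}g(X).$$

*Proof of Claim.* Root each tree of the skeleton of $T$, and list the nodes as $v_1,\dots,v_n$ by nondecreasing depth. Let $B_i:=T_{v_i}+v_i$ and $W_i:=B_1\cup\dots\cup B_i$, with $W_0=\emptyset$.

We first show that $|B_i\cap W_{i-1}|\le1$. A neighbor of $v_i$ that is deeper than $v_i$ lies in no earlier set $B_j$. The only other candidates are $v_i$ itself and its neighbor $u$ toward the root, if there is one. We have $v_i\in W_{i-1}$ only if $T$ contains $v_i\to u$, and $u\in B_i$ only if $T$ contains $u\to v_i$. At most one of these holds.

Let $U_i$ be the union of the parts of $\mathcal X$ that meet $W_i$. Then $U_0=\emptyset$ and $U_n=W_n=N$. Fix $i$, write $v=v_i$, and let $X_1,\dots,X_t$ be the parts in $U_i\setminus U_{i-1}$. The nonempty sets among

$$B_i\cap U_{i-1},\quad B_i\cap X_1,\quad\dots,\quad B_i\cap X_t$$

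partition $B_i$ into *classes*. Define $Q_v$ by letting $Q_v+v$ be the class that contains $v$.

Each $B_i\cap X_j$ is nonempty, and $W_{i-1}\subseteq U_{i-1}$. Since $|B_i\cap W_{i-1}|\le1$, there are at least $t+|B_i\cap W_{i-1}|$ classes. Every class contains a node outside $Q_v$, so

$$|Q_v|\le|B_i|-t-|B_i\cap W_{i-1}|=|W_i|-|W_{i-1}|-t.\tag{7}$$

Next, split $T_v\setminus Q_v$ into its classes using (F1), and enlarge all classes using (F2). This gives

$$c_v(Q_v)\le I(U_{i-1};X_1;\dots;X_t)=g(U_i)-g(U_{i-1})-\sum_{j=1}^tg(X_j).\tag{8}$$

Each part of $\mathcal X$ occurs among $X_1,\dots,X_t$ for exactly one $i$. Summing (7) and (8) over $i$ proves the claim. ■

**Step 3: Comparison with $H$.** Apply Claim A.2 to the partition $\mathcal X$ into the components of the skeleton of $H$. Then $n-|\mathcal X|=|H|-\mathsf{cyc}(H)$, and $\sum_Xg(X)\ge s(H)$ by (F3). By (6) and the choice of $T_v^j$,

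$$
\begin{aligned}
s(T^j)-\lambda_j|T^j|&\ge s(T)-\sum_v\big(c_v(T_v^j)+\lambda_j|T_v^j|\big)\\
&\ge s(T)-\sum_v\big(c_v(Q_v)+\lambda_j|Q_v|\big)\\
&\ge s(T)-g(N)+s(H)-\lambda_j\big(|H|-\mathsf{cyc}(H)\big).
\end{aligned}
$$

Since $s(T)-g(N)=-\mathsf{gap}(T)$, the lemma follows. □

### A.3 Proof of Theorem 3.4

We reduce from 3-DIMENSIONAL MATCHING. An instance is a set $R\subseteq\{1,\dots,q\}^3$, and a *matching* is a set of triples of $R$ no two of which agree in any coordinate. For some constant $\beta>0$, it is NP-hard to distinguish instances with a matching of size $q$ from those whose matchings all have size at most $(1-\beta)q$ (Petrank, 1994). We may assume that $q$ is large and that every value occurs as a third coordinate. We stack copies of the instance in layers of equal total entropy, an idea suggested by the binary-tree example of Dasgupta (1999).

**Construction.** Let $L:=\lceil\log_2q\rceil$ and $W:=q2^L$. Take a sequence of $2^L$ independent fair bits. For each *level* $\ell=0,\dots,L$, cut the sequence into consecutive intervals of length $2^\ell$.

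For each interval $J$, create nodes $(J,1),\dots,(J,q)$, each holding the bits in $J$. Level $\ell$ has $n_\ell:=q2^{L-\ell}$ nodes, and $n<2^{2L+1}$. Let $h$ be the joint entropy in bits.

Nodes of level 0 store only the empty parent set. If $J$ has halves $J'$ and $J''$, then $(J,z)$ stores $\{(J',x),(J'',y)\}$ for each $(x,y,z)\in R$, together with all subsets.

In an admissible DAG $D$, each arc into level $\ell$ contributes $2^{\ell-1}$ to the score. Let $u_\ell$ be $2n_\ell$ minus the number of these arcs. Since $g(N)=(L+1)W-2^L$, we have

$$\mathsf{gap}(D)=W-2^L+\sum_{\ell=1}^Lu_\ell\,2^{\ell-1}.\tag{9}$$

**Correctness.** Suppose there is a matching of size $q$, and use it for every interval. Then all $u_\ell$ vanish. Every node has at most one child, so the DAG is a polytree. Hence $\mathrm{OPT}+1\le W$.

Now suppose all matchings have size at most $(1-\beta)q$, and let $D$ be an admissible polytree. Fix an interval $J$ of level $\ell\ge1$. For each $z$, choose a triple $(x,y,z)\in R$ whose pair of nodes contains $D_{(J,z)}$.

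Suppose these $q$ pairs cover $2q-d$ nodes. Deleting at most $d$ triples removes all repetitions in the first two coordinates and leaves a matching. Thus $d\ge\beta q$. Summing over $J$, at most $(2-\beta)n_\ell$ nodes of level $\ell-1$ have a child.

There are $b:=2n_\ell-q$ nodes on the levels $\ell,\dots,L$. They receive $2b-\sum_{j\ge\ell}u_j$ arcs, and these arcs form a forest on at most $b+(2-\beta)n_\ell$ nodes. It follows that $\sum_{j\ge\ell}u_j\ge\beta n_\ell-q$. By (9),

$$\mathsf{gap}(D)\ge\sum_{\ell=1}^L2^{\ell-2}\sum_{j\ge\ell}u_j\ge\frac14\sum_{\ell=1}^L\big(\beta W-q2^\ell\big)\ge\frac{\beta L-2}{4}\,W.$$

For $c=\beta/10$ and large $q$, this exceeds $cW\log_2n$. Evaluating (9) on a polytree with the stated guarantee therefore distinguishes the two cases. □

## B Additional Material for Section 4

### B.1 Proof of Theorem 4.1

We use natural logarithms. Let $h$ be the entropy under $p$, store all parent sets of size at most $k$, and set $\eta:=\varepsilon/(6\rho n)$. Split the samples into two halves of size $M'$.

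**Structure.** Let $\hat h(S)$ be the empirical entropy of a set $S$ of at most $k+1$ variables in the first half. Its bias $h(S)-\mathbb E\hat h(S)$ equals the expected KL divergence from the empirical marginal to the true one. This is nonnegative and at most the expected $\chi^2$-divergence, which is at most $r^{k+1}/M'$. Moreover, Antos & Kontoyiannis (2001) showed that

$$\Pr\big[|\hat h(S)-\mathbb E\hat h(S)|>\tau\big]\le2\exp\big(-M'\tau^2/(2\ln^2M')\big).$$

Take $\tau=\eta/8$ and a union bound over at most $(n+1)^{k+1}$ sets. For a suitable $M'=\tilde{\mathcal O}(r^{k+1}/\eta+k/\eta^2)$, all these entropies are within $\eta/4$ of their true values with probability at least $19/20$.

A local score consists of three entropies, so we obtain rational estimates with error at most $\eta$. Theorem 3.1 then gives a polytree $D$ with $\mathsf{gap}(D)\le\rho\,\mathrm{OPT}+\varepsilon/2$.

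**Parameters.** Estimate the conditional distributions on $D$ from the second half, adding one to every count. For the resulting distribution $\hat p$,

$$\mathrm{KL}(p\,\|\,\hat p)=\mathsf{gap}(D)+\sum_v\sum_ap(a)\,\mathrm{KL}\big(p_v(\cdot\mid a)\,\|\,\hat p_v(\cdot\mid a)\big),\tag{10}$$

where $a$ ranges over the values of $D_v$ with positive probability.

A binomial variable $B$ with parameters $t$ and $\theta>0$ satisfies $\mathbb E[1/(B+1)]\le1/((t+1)\theta)$. Conditioned on $a$ being observed $t$ times, this bound and Jensen's inequality show that the inner divergence in (10) has expectation at most

$$\ln\frac{t+r}{t+1}\le\frac{r}{t+1}.$$

Applying the binomial bound again, now to the number of observations of $a$, each term of the double sum has expectation at most $r/M'$. There are at most $nr^k$ terms. If $M'\ge40nr^{k+1}/\varepsilon$, Markov's inequality bounds their sum by $\varepsilon/2$ with probability at least $19/20$.

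Both steps succeed with probability at least $9/10$, and the required number of samples is as stated. □
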